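\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ch}{\mathsf{C}}

\title{Convex averages and point identification in\\ autoregressive panels with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I consider the panel AR(1) model with individual-specific intercepts and slopes, martingale difference errors, and unrestricted initial conditions and heteroskedasticity. Slopes lie in $[0,1-\delta]$, and outcomes have finite variance and are not constant over the first three waves. I show that a fixed number of periods identifies a positively weighted average of the slopes and determines whether the slopes are homogeneous. The number of periods needed for either conclusion is of exact order $\delta^{-1/2}\log(1/\delta)$ as $\delta\to0$. In shorter panels, a homogeneous population can have the same outcome distribution as a heterogeneous one in which every slope is smaller. In panels above the threshold, and under a support condition, the mean slope is point-identified if and only if the slopes are homogeneous. The results on weighted averages and homogeneity extend to serially uncorrelated transitory shocks when slopes are positive, and to strictly exogenous regressors with small leverage.
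\end{abstract}

\section{Introduction}

Dynamic panel regressions are the standard way to measure the persistence of earnings, employment and productivity. The usual estimators (Anderson and Hsiao, 1981; Arellano and Bond, 1991) assume that all individuals share one autoregressive coefficient. In a static regression on one covariate, a mistaken assumption of this kind does limited harm, because the fixed effects estimator still converges to a positively weighted average of the individual slopes. The dynamic estimators offer no such protection. Their limit can be negative when every slope is positive.

This paper asks whether a short panel can deliver that protection at all. The model is
\[
Y_{it}=\gamma_i+\beta_iY_{i,t-1}+\veps_{it},
\]
where $\veps_{it}$ has mean zero given the coefficients and past outcomes. Chamberlain (2022) showed that average coefficients on predetermined regressors are in general not point-identified. Lee (2026) derived finite bounds for the mean, variance and distribution function of the coefficients, and used them to study heterogeneity in earnings persistence. He left open whether his model has point-identified parameters like those known for binary regressors. Bonhomme (2025) calls for methods that allow feedback and still handle heterogeneity as the recent difference-in-differences literature does, where a central concern is to avoid negative weights (de Chaisemartin and D'Haultf\oe uille, 2020).

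I answer these questions for the autoregressive model. Throughout, slopes lie in a known interval $[0,1-\delta]$, outcomes have finite variance, and each individual's outcome changes at least once over the first three waves. There are three main results.

First, a fixed number of periods identifies an average of the $\beta_i$ in which every individual has positive weight. This average solves a quadratic equation whose coefficients are second moments of the data. With about twice as many periods, a single further moment is zero if the slopes are homogeneous and strictly positive otherwise. Given finite fourth moments, this yields a $\sqrt N$-consistent estimator of the average and a fixed-$T$ test of homogeneity that is consistent against every heterogeneous alternative in the model.

Second, I characterize point identification of the unweighted mean in such panels. Under a support condition, $\E(\beta_i)$ is point-identified if and only if $\var(\beta_i)=0$. Thus the sharp identified set collapses to a point when the standard fixed effects model is true, even though the researcher allows arbitrary heterogeneity.

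Third, I determine how long the panel must be. Both a positively weighted average and the identification of homogeneity require
\[
T\asymp\frac{\log(1/\delta)}{\sqrt\delta}\qquad\text{as }\delta\to0 .
\]
Apart from the logarithm, this is only the square root of the longest half-life allowed. The lower bound applies to every functional of the outcome distribution. Below the threshold, I construct a population with common slope $1-\delta$ whose outcomes have exactly the same joint distribution as those of a heterogeneous population with all slopes at most $1-2\delta$.

Earlier fixed-$T$ point identification results restrict the model further. Arellano and Bonhomme (2012) identify subpopulation means for a binary predetermined regressor. Robinson (1978) and Pesaran and Yang (2024) recover moments of $\beta_i$ from autocovariances. The latter allow fixed effects, but require stationary first differences and error variances independent of the slopes. Under those conditions, their formula for the Anderson--Hsiao limit has nonnegative weights. Mavroeidis, Sasaki and Welch (2015) use Gaussian errors, and Tang and Yu (2026) use a covariate that is conditionally independent of all unobservables. Marx, Tamer and Tang (2024) give conditions under which dynamic panel estimands aggregate treatment effects. On testing, Pesaran and Yamagata (2008) need $T\to\infty$ in dynamic models. Qian (2026) develops a moment test directed at local heterogeneity that is independent of the shocks. The results below are global, and the slopes may depend arbitrarily on intercepts, initial conditions and error variances.

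The construction has several antecedents. Under homogeneity, my basic estimating equations are quadratic moment conditions of the type introduced by Ahn and Schmidt (1995). The version with covariates is in the spirit of the heteroskedasticity-robust bias corrections of Alvarez and Arellano (2022). Squared polynomials are a classical device for detecting finite mixtures (Lindsay, 1989), and Chebyshev extrapolation has been used in other mixture problems (Wu and Yang, 2019). What is new here is control of the \emph{sign} of a moment for every individual, together with the matching observational equivalence.

Section \ref{sec.model} sets out the model. Section \ref{sec.id} gives the identification results, and Section \ref{sec.length} gives the lower bound on $T$. Section \ref{sec.est} covers estimation, Section \ref{sec.ext} treats richer earnings processes, and Section \ref{sec.conc} concludes. Proofs are collected in the Appendix.

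\section{Model and motivating examples}\label{sec.model}

The researcher observes $Y_i=(Y_{i0},\ldots,Y_{iT})$, where $T\ge2$. Write $B_i=(\gamma_i,\beta_i)$, $Y_i^t=(Y_{i0},\ldots,Y_{it})$ and $\Delta Y_{it}=Y_{it}-Y_{i,t-1}$.

\begin{assumption}\label{a.model}
$\E(Y_{it}^2)<\infty$ for all $t$, and
\begin{equation}\label{eq.model}
Y_{it}=\gamma_i+\beta_iY_{i,t-1}+\veps_{it},\qquad \E(\veps_{it}\mid B_i,Y_i^{t-1})=0,\qquad t=1,\ldots,T.
\end{equation}
\end{assumption}

\begin{assumption}\label{a.support}
$\beta_i\in[0,1-\delta]$ almost surely, for a known $\delta\in(0,1)$.
\end{assumption}

\begin{assumption}\label{a.move}
$\pp(Y_{i0}=Y_{i1}=Y_{i2})=0$.
\end{assumption}

Assumption \ref{a.move} holds for continuously distributed outcomes. Some condition of this kind is needed, since a constant path fits every slope. It is convenient to treat the initial deviation from the long-run mean as a shock at date zero:
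\[
\mu_i=\gamma_i/(1-\beta_i),\qquad \veps_{i0}=Y_{i0}-\mu_i .
\]
Its mean is unrestricted. Because $\gamma_i+\beta_iY_{i0}=\E(Y_{i1}\mid B_i,Y_{i0})$, the variables $\gamma_i$, $\mu_i$ and $\veps_{i0},\ldots,\veps_{iT}$ all have finite variance.

A \emph{structure} is a distribution of $(Y_i,B_i)$ that satisfies Assumptions \ref{a.model}--\ref{a.move}. It is \emph{homogeneous} if $\beta_i$ is almost surely constant. Two structures are \emph{observationally equivalent} if they give the same distribution of $Y_i$. A \emph{convex estimand} is a functional $\theta^*$ of the distribution of $Y_i$ such that, in every structure,
\begin{equation}\label{eq.convex}
\theta^*=\frac{\E(\omega_i\beta_i)}{\E(\omega_i)}\qquad\text{for some integrable }\omega_i>0 .
\end{equation}
The weights may depend on unobservables, but $\theta^*$ itself is point-identified.

\begin{example}[Negative weights]
The Anderson--Hsiao estimand $\E(Y_{i0}\Delta Y_{i2})/\E(Y_{i0}\Delta Y_{i1})$ is a weighted average of the slopes with weights $Y_{i0}\{\gamma_i-(1-\beta_i)Y_{i0}\}$. Let $Y_{i0}=1$, and let $(\gamma_i,\beta_i)$ equal $(2.8,0.2)$ or $(-0.6,0.6)$ with equal probability. The weights are $2$ and $-1$, and the estimand is $-0.2$.
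\end{example}

\begin{example}[A unit root]\label{ex.unit}
Let $Y_{i0}=1$, and let $Y_{i1}=\cdots=Y_{iT}$ equal $0$ or $2$ with equal probability. These data satisfy (\ref{eq.model}) with $(\gamma_i,\beta_i)=(Y_{i1},0)$, and also with $(\gamma_i,\beta_i)=(0,1)$. If $\delta=0$ were allowed, no convex estimand would exist for any $T$.
\end{example}

\section{Identification}\label{sec.id}

I begin with an explicit estimating equation that conveys the idea. I then give a construction that needs fewer periods when $\delta$ is small and also detects heterogeneity. The last subsection turns to the unweighted mean.

\subsection{A simple estimating equation}

Let $y_{it}=Y_{it}-Y_{i0}$ and define
\begin{equation}\label{eq.simple}
s_i(\theta)=(1-\theta)\,y_{i1}(y_{i2}-\theta y_{i1})+(y_{i2}-2y_{i1})(y_{iT}-\theta y_{i,T-1}).
\end{equation}

\begin{proposition}\label{p.simple}
Under Assumptions \ref{a.model} and \ref{a.support} with $T\ge3$, we have $\E(s_i(\theta))=\E(\omega_i(\theta)(\beta_i-\theta))$, where
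\[
\omega_i(\theta)=(1-\theta+\beta_i^{T-1})(1-\beta_i)^2\veps_{i0}^2+\{1-\theta-(2-\beta_i)\beta_i^{T-2}\}\veps_{i1}^2+\beta_i^{T-3}\veps_{i2}^2 .
\]
If $(1+\delta)(1-\delta)^{T-2}<\delta$ and $\pp(Y_{i1}=Y_{i0})=0$, then $\E(s_i(\theta))$ has exactly one root in $[0,1-\delta]$. This root is simple and satisfies (\ref{eq.convex}).
\end{proposition}

Each individual pushes the expected moment in the direction of her own slope, whatever her error variances and initial condition. With $T=15$, as in the application of Lee (2026), the condition allows slopes up to $0.85$. For small $\delta$, it requires $T$ of order $\delta^{-1}\log(1/\delta)$.

\subsection{Convex averages and homogeneity}

To do better, I describe a large family of identified moments.

\begin{lemma}\label{l.rep}
Suppose that Assumptions \ref{a.model} and \ref{a.support} hold. Let $1\le m\le T-1$, let $q_1,\ldots,q_m$ be polynomials with $\deg q_s\le T-s-1$, and set
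\begin{equation}\label{eq.q0}
q_0(b)=(1-b)\sum_{s=1}^m b^{s-1}\{q_s(1)-b\,q_s(b)\}.
\end{equation}
There is a known quadratic form $S$ in $(\Delta Y_{i1},\ldots,\Delta Y_{iT})$, with coefficients linear in $(q_1,\ldots,q_m)$, such that
\[
\E(S(Y_i))=\E\Big(\sum_{s=0}^m q_s(\beta_i)\veps_{is}^2\Big).
\]
\end{lemma}

The researcher chooses $q_1,\ldots,q_m$ freely, and the fixed effect then dictates $q_0$. Formula (\ref{eq.q0}) involves the values $q_s(1)$, although no individual has a unit root. A polynomial can take any prescribed value at one while being very small on $[0,1-\delta]$. This makes it possible to give all of $q_0,\ldots,q_m$ the same sign pattern on that interval.

For $K\ge1$, let $\Phi_K$ be the set of polynomials $\phi(b)=\prod_{k=1}^K(b-\theta_k)$ with all $\theta_k\in[0,1-\delta]$. Define
\[
T_K(\delta)=2K+2+\left\lceil\frac{K\log(2/\delta)+\log 8}{2\sqrt\delta}\right\rceil .
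\]

\begin{proposition}\label{p.sign}
Let $T\ge T_K(\delta)$ and $\phi\in\Phi_K$. There are a known quadratic form $S_\phi$ and known polynomials $w_0,\ldots,w_{K+1}$, strictly positive on $[0,1-\delta]$, such that in every structure
\begin{equation}\label{eq.sign}
\E(S_\phi(Y_i))=\E(\omega_i\,\phi(\beta_i)),\qquad \omega_i=\sum_{s=0}^{K+1}w_s(\beta_i)\veps_{is}^2>0 .
\end{equation}
The coefficients of $S_\phi$ are polynomials of degree at most two in the coefficients of $\phi$.
\end{proposition}

Write $S_{1i}(\theta)$ and $S_{2i}(\theta)$ for $S_\phi(Y_i)$ with $\phi(b)=b-\theta$ and $\phi(b)=(b-\theta)^2$, respectively.

\begin{theorem}\label{t.upper}
Suppose that Assumptions \ref{a.model}--\ref{a.move} hold.
\begin{enumerate}
\item[(i)] If $T\ge T_1(\delta)$, then $\Psi(\theta)=\E(S_{1i}(\theta))$ is a polynomial of degree at most two with exactly one root $\theta^*$ in $[0,1-\delta]$. This root is simple and is a convex estimand.
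\item[(ii)] If $T\ge T_2(\delta)$, then $H=\E(S_{2i}(\theta^*))$ is nonnegative, and $H=0$ if and only if the structure is homogeneous. In that case, $\beta_i=\theta^*$ almost surely in every observationally equivalent structure.
\item[(iii)] If $T\ge T_{2K}(\delta)$ and the support of $\beta_i$ has $K$ points, then $\beta_i$ has the same support in every observationally equivalent structure.
\end{enumerate}
\end{theorem}

In (ii) and (iii), the competing structures may have any distribution of slopes on $[0,1-\delta]$. Table \ref{tab} reports the panel lengths.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline\hline
Largest slope $1-\delta$ & 0.50 & 0.80 & 0.90 & 0.95 & 0.99\\
\hline
$T_1(\delta)$ & 7 & 9 & 13 & 17 & 41\\
$T_2(\delta)$ & 10 & 14 & 19 & 28 & 70\\
\hline
\end{tabular}
\caption{Panel lengths that suffice for parts (i) and (ii) of Theorem \ref{t.upper}.}\label{tab}
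\end{table}

\subsection{Point identification of the mean}

Theorem \ref{t.upper} concerns where the slopes lie. The next result shows that the proportions of individuals with each slope are not identified for any $T$.

\begin{assumption}\label{a.overlap}
There are bounded open intervals $I$ and $J$ and a constant $c>0$ such that, almost surely, the conditional distribution of $(Y_i,\gamma_i)$ given $\beta_i$ is at least $c$ times Lebesgue measure on $I^{T+1}\times J$.
\end{assumption}

This holds, for example, if the conditional density is positive and jointly continuous in its arguments and in $\beta_i\in[0,1-\delta]$.

\begin{theorem}\label{t.mean}
Suppose that Assumptions \ref{a.model}--\ref{a.overlap} hold, and let $\pi$ be the distribution of $\beta_i$.
\begin{enumerate}
\item[(i)] For every bounded measurable $\nu$ with $\int\nu\,d\pi=0$ and all sufficiently small $|\tau|$, there is an observationally equivalent structure with slope distribution $(1+\tau\nu)\,d\pi$.
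\item[(ii)] If $T\ge T_2(\delta)$, then $\E(\beta_i)$ is point-identified if and only if $\var(\beta_i)=0$.
\end{enumerate}
\end{theorem}

The moment $H$ also bounds the mean. Let $\underline w>0$ be the smallest value of $w_0,\ldots,w_3$ on $[0,1-\delta]$ for $\phi(b)=(b-\theta^*)^2$, and let $Q_i=\sum_{t=1}^3(\Delta Y_{it})^2$. The filter that maps shocks to first differences has absolute coefficients summing to at most two, so $Q_i\le4\sum_{s=0}^3\veps_{is}^2$. If $\E(1/Q_i)<\infty$, then (\ref{eq.sign}) and the Cauchy--Schwarz inequality give
\[
|\E(\beta_i)-\theta^*|\le 2\sqrt{H\,\E(1/Q_i)/\underline w}.
\]
This interval collapses under homogeneity. The interval in Theorem 1 of Lee (2026) generally does not, because its width also reflects the sampling noise in individual least squares estimates.

\section{The number of periods required}\label{sec.length}

The statistics above use only second moments. One might hope that the full distribution of outcomes would allow a much shorter panel. It does not.

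\begin{theorem}\label{t.lower}
There is an absolute constant $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and
\[
2\le T\le\frac{\log(1/\delta)}{20\sqrt\delta},
\]
then there are two observationally equivalent structures such that $\beta_i=1-\delta$ almost surely in the first, while the second is heterogeneous and has $\beta_i\le1-2\delta$ almost surely.
\end{theorem}

A convex estimand would have to equal $1-\delta$ in the first structure and be at most $1-2\delta$ in the second, so none exists. Nor can the data determine whether slopes are homogeneous. Let $T^*(\delta)$ be the smallest $T$ at which a convex estimand exists, or alternatively the smallest $T$ at which the outcome distribution always determines homogeneity. Under either definition, Theorems \ref{t.upper} and \ref{t.lower} give
\[
\frac1{20}\le\liminf_{\delta\to0}\frac{\sqrt\delta\,T^*(\delta)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\sqrt\delta\,T^*(\delta)}{\log(1/\delta)}\le1 .
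\]

The proof builds on Example \ref{ex.unit}. Individuals who revert to different long-run means can look like a martingale when pooled, and this martingale can be made to depend very little on their common slope. Hence one slope can be exchanged for another at the cost of a small error, which is itself a difference of martingale laws. By polynomial extrapolation from $[0,1-2\delta]$ to one, that error is a signed combination of mean-reverting laws, and the exchange can be repeated. Each round multiplies the size of the error by a factor of order $(T\delta)^{1/3}\exp(3T\sqrt\delta)$. The errors vanish when this factor is small, which gives the threshold.

Theorem \ref{t.lower} is a statement about the worst case and about orders of magnitude. Its structures are discrete, with finite variance and unbounded support, and I have not optimized the constants.

\section{Estimation and inference}\label{sec.est}

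Suppose that $Y_1,\ldots,Y_N$ are independent and identically distributed and that $T$ is fixed. The statistics $S_{1i}(\theta)$ and $S_{2i}(\theta)$ are polynomials in $\theta$, so they are defined for all real $\theta$. Let $\hat\theta$ be a real root of $\sum_iS_{1i}(\theta)$ nearest to $[0,1-\delta]$, and set $\hat\theta=0$ if there is none. Let $\hat H$ and $\hat\sigma$ be the sample mean and standard deviation of $S_{2i}(\hat\theta)$.

\begin{proposition}\label{p.est}
Suppose that Assumptions \ref{a.model}--\ref{a.move} hold and $\E(Y_{it}^4)<\infty$ for all $t$.
\begin{enumerate}
\item[(i)] If $T\ge T_1(\delta)$, then $\sqrt N(\hat\theta-\theta^*)$ is asymptotically normal with mean zero and variance $\var(S_{1i}(\theta^*))/\Psi'(\theta^*)^2$.
\item[(ii)] If $T\ge T_2(\delta)$, reject homogeneity when $\sqrt N\hat H>z_{1-\alpha}\hat\sigma$, where $z_{1-\alpha}$ is the standard normal quantile. The rejection probability tends to $\alpha$ in every homogeneous structure with $\var(S_{2i}(\theta^*))>0$, and to one in every heterogeneous structure.
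\end{enumerate}
\end{proposition}

Under the conditions of Proposition \ref{p.simple}, part (i) also holds with $s_i$ and its root in place of $S_{1i}$ and $\theta^*$. I make no efficiency claim. The forms $S_\phi$ economize on periods, and their coefficients can be very large. Those of (\ref{eq.simple}) are small, which makes it the natural choice when it applies.

\section{Extensions for earnings dynamics}\label{sec.ext}

Earnings models often include a transitory shock or an individual-specific trend (Guvenen, 2009). I treat these two extensions separately.

\subsection{Transitory shocks}

Suppose that the researcher observes $Y_{it}+e_{it}$ in place of $Y_{it}$. Lee (2026) handles this case by deconvolution, taking $e_{it}$ to be Gaussian with known variance. Here its distribution can be unknown and can change over time.

\begin{proposition}\label{p.trans}
Suppose that Assumptions \ref{a.model}--\ref{a.move} hold and $\beta_i>0$ almost surely. Let the $e_{it}$ have finite variance, with $\E(e_{is}e_{it})=0$ for $s\ne t$ and $\E(e_{it}\Delta Y_{is})=0$ for all $s,t$. Within this model, parts (i) and (ii) of Theorem \ref{t.upper} hold for the observed data, with $\phi(b)=b(b-\theta)$ and $T\ge T_2(\delta)$ in (i), and with $\phi(b)=b(b-\theta)^2$ and $T\ge T_3(\delta)$ in (ii).
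\end{proposition}

A transitory shock acts like an autoregressive component with slope zero, so a root of $\phi$ at zero removes it.

\subsection{Strictly exogenous regressors}

Now let $\gamma_i$ be a vector, let $Z_i=(Z_{i1},\ldots,Z_{iT})$ be observed, and consider
\begin{equation}\label{eq.cov}
Y_{it}=Z_{it}'\gamma_i+\beta_iY_{i,t-1}+\veps_{it},\qquad\E(\veps_{it}\mid B_i,Z_i,Y_i^{t-1})=0 .
\end{equation}
Fix $K\ge1$ and suppose that $n=\lfloor(T+2)/(2K)\rfloor-1\ge1$. For each offset $o=0,\ldots,2K-1$, take the dates $t_j=o+2K(j-1)$, $j=1,\ldots,n$. Regress $Y_{it_j}$ on $(Z_{i,t_j+1},\ldots,Z_{i,t_j+2K-1})$ across $j$. Let $W_i$ be the total residual sum of squares from these $2K$ regressions. Let $h_i$ be their largest leverage, that is, the largest diagonal entry of their projection matrices.

\begin{theorem}\label{t.cov}
There is a constant $C=C(K,\delta)$ with the following property. Suppose that (\ref{eq.cov}) and Assumption \ref{a.support} hold, that $\E(Y_{it}^2)<\infty$ for all $t$, and that $h_i\le1/(2C)$ almost surely. For each $\phi\in\Phi_K$, there is a quadratic form $S_\phi$ in $Y_i$ such that
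\[
\E(S_\phi\mid B_i,Z_i)=\omega_i\,\phi(\beta_i),\qquad|\omega_i-\E(W_i\mid B_i,Z_i)|\le Ch_i\,\E(W_i\mid B_i,Z_i).
\]
Its coefficients are known functions of $(Z_i,\phi)$ that are bounded and continuous in $\phi$.
\end{theorem}

If $W_i>0$ almost surely, then $\omega_i>0$. With $K=1$, the continuous function $\theta\mapsto\E(S_{b-\theta})$ then has a root in $[0,1-\delta]$, and every such root satisfies (\ref{eq.convex}). With $K=2$, slopes are homogeneous if and only if $\E(S_{(b-\theta)^2})=0$ for some $\theta\in[0,1-\delta]$. The weights are close to the expected within-individual residual variation, as in a static fixed effects regression. For an individual intercept and linear trend, $h_i\le4/n$. The theorem therefore covers heterogeneous income profiles once $T$ exceeds a number that depends only on $K$ and $\delta$.

\section{Conclusion}\label{sec.conc}

In the autoregressive panel model with slopes in $[0,1-\delta]$, sequential exogeneity has exact identifying content at fixed $T$. It identifies a positively weighted average of persistence, and it determines whether persistence is heterogeneous. The panel length needed is of order $\delta^{-1/2}\log(1/\delta)$. The arguments rely on a single lagged outcome being the only predetermined regressor, and I do not claim them for longer lags or general feedback.

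\appendix
\section{Appendix: Proofs}

I drop the index $i$ and use the convention $0^0=1$. Let $\Ch_n$ be the Chebyshev polynomial of degree $n$. I use the following standard facts (Rivlin, 1990). First, $|\Ch_n|\le1$ on $[-1,1]$, $\Ch_n(1)=1$ and $\Ch_n'(1)=n^2$. Second, a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $|\Ch_n|$ at real points outside this interval. Third, for $0<u<1$,
\begin{equation}\label{eq.cheb}
\frac12\Big(\frac{1+\sqrt u}{1-\sqrt u}\Big)^n\le \Ch_n\Big(\frac{1+u}{1-u}\Big)\le\Big(\frac{1+\sqrt u}{1-\sqrt u}\Big)^n .
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{p.simple}}]
Condition on $(B,Y_0)$, and let $\sigma_t^2$ be the conditional variance of $\veps_t$. Put $D=-(1-\beta)\veps_0$ and $d=\beta-\theta$. Then $y_0=0$ and $y_t-\theta y_{t-1}=D+\veps_t+d\,y_{t-1}$. Hence
\[
\E(y_1(y_2-\theta y_1))=D^2+d(D^2+\sigma_1^2).
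\]
Also, $y_2-2y_1=(\beta-1)D+(\beta-2)\veps_1+\veps_2$ and $y_{T-1}=\sum_{s=1}^{T-1}\beta^{T-1-s}(D+\veps_s)$. The second term of (\ref{eq.simple}) therefore has expectation
\[
(\beta-1)D^2+d\{(\beta^{T-1}-1)D^2+(\beta-2)\beta^{T-2}\sigma_1^2+\beta^{T-3}\sigma_2^2\}.
\]
Adding $1-\theta$ times the first display proves the identity.

The function $(2-b)b^{T-2}$ increases on $[0,1]$. Under the stated condition, the first two coefficients in $\omega(\theta)$ are thus positive for $\theta\in[0,1-\delta]$. Since $D+\veps_1=Y_1-Y_0\neq0$, we have $\omega(\theta)>0$.

If $\beta$ equals a constant $\theta_0$, then $\E(s(\theta))=(\theta_0-\theta)\E(\omega(\theta))$. Its only root in $[0,1-\delta]$ is $\theta_0$, and this root is simple. Otherwise, $\E(s(0))>0>\E(s(1-\delta))$. A polynomial of degree at most two with these signs has exactly one root in the interval, and it is simple. In both cases, rearranging the equation at the root gives (\ref{eq.convex}).
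\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l.rep}}]
Let $z_t=Y_t-\mu$ and $V_t=\E(z_t^2\mid B)$. Then $\E(z_sz_{s+k}\mid B)=\beta^kV_s$ for $k\ge0$. Moreover, $V_0=\E(\veps_0^2\mid B)$ and $V_s-\beta^2V_{s-1}=\E(\veps_s^2\mid B)$. It follows that
\begin{equation}\label{eq.basic}
\E(\Delta Y_s(Y_{s+k}-Y_{s-1})\mid B)=\beta^k(V_s-\beta V_{s-1})+(1-\beta)V_{s-1}.
\end{equation}
Set $g_{m+1}=q_{m+1}=0$, and define for $s=m,\ldots,1$
\begin{equation}\label{eq.g}
g_s(b)=q_s(b)-b^2q_{s+1}(b)+b\,g_{s+1}(b)-(1-b)q_{s+1}(1).
\end{equation}
By backward induction, $g_s(1)=q_s(1)$ and $\deg g_s\le T-s$. Write $g_s(b)=\sum_kg_{sk}b^k$ and let
\[
S(Y)=\sum_{s=1}^m\sum_{k=0}^{T-s}g_{sk}\,\Delta Y_s\,(Y_{s+k}-Y_{s-1}).
\]
By (\ref{eq.basic}),
\[
\E(S\mid B)=\sum_{s=1}^m\{g_s(\beta)(V_s-\beta V_{s-1})+(1-\beta)q_s(1)V_{s-1}\}.
\]
For $s\ge1$, (\ref{eq.g}) shows that the coefficient of $V_s$ is $q_s(\beta)-\beta^2q_{s+1}(\beta)$. Multiplying (\ref{eq.g}) by $b^s$ and summing over $s$ gives
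\[
b\,g_1(b)=b\,q_1(b)+(1-b)\sum_{s=2}^m\{b^sq_s(b)-b^{s-1}q_s(1)\}.
\]
So the coefficient of $V_0$, which is $-\beta g_1(\beta)+(1-\beta)q_1(1)$, equals $q_0(\beta)-\beta^2q_1(\beta)$. Therefore
\[
\E(S\mid B)=\sum_{s=0}^m\{q_s(\beta)-\beta^2q_{s+1}(\beta)\}V_s=\sum_{s=0}^mq_s(\beta)\E(\veps_s^2\mid B).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p.sign}}]
Let $n=T-2K-2$, and define
\[
\varrho=1\Big/\Ch_n\Big(\frac{1+\delta}{1-\delta}\Big),\qquad\psi(b)=\varrho\,\Ch_n\Big(\frac{2b}{1-\delta}-1\Big).
\]
Then $\psi(1)=1$ and $|\psi|\le\varrho$ on $[0,1-\delta]$. By (\ref{eq.cheb}) and the definition of $T_K(\delta)$,
\[
\varrho\le2e^{-2n\sqrt\delta}\le\tfrac14(\delta/2)^K\le\tfrac18 .
\]
Write $\phi(b)=\sum_{j=0}^K\phi_jb^j$. We have $|\phi_j|\le\binom Kj$ and $\phi(1)\ge\delta^K$. For $s=1,\ldots,K+1$, put
\[
w_s=\phi_{s-1}\psi+2\varrho\binom K{s-1}(1-\psi),\qquad q_s=\phi\,w_s .
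\]
Then $\deg q_s\le K+n\le T-s-1$, so Lemma \ref{l.rep} applies with $m=K+1$. Let $S_\phi$ be the resulting form. Its coefficients have degree at most two in those of $\phi$. On $[0,1-\delta]$,
\[
0<\varrho(1-2\varrho)\binom K{s-1}\le w_s<4\varrho\binom K{s-1}.
\]
Since $q_s(1)=\phi(1)\phi_{s-1}$, formula (\ref{eq.q0}) gives $q_0=\phi\,w_0$ with
\[
w_0(b)=(1-b)\Big\{\phi(1)-\sum_{s=1}^{K+1}b^sw_s(b)\Big\}.
\]
On $[0,1-\delta]$ the sum is less than $2^{K+2}\varrho\le\delta^K$, so $w_0>0$ there. Finally, $\omega=0$ would force $\veps_0=\veps_1=\veps_2=0$ and hence $Y_0=Y_1=Y_2$, which has probability zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t.upper}}]
By Proposition \ref{p.sign}, $\Psi$ has degree at most two, and $\Psi(\theta)=\E(\omega(\theta)(\beta-\theta))$ with $\omega(\theta)>0$ on $[0,1-\delta]$. Part (i) follows from the last paragraph of the proof of Proposition \ref{p.simple}.

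Likewise, $H=\E(\omega(\beta-\theta^*)^2)$ for some $\omega>0$. Thus $H\ge0$, with equality exactly when $\beta=\theta^*$ almost surely. By (i), this is equivalent to homogeneity. Since $\theta^*$ and $H$ depend only on the distribution of $Y$, part (ii) follows.

For (iii), let $\theta_1,\ldots,\theta_K$ be the support points and take $\phi(b)=\prod_k(b-\theta_k)^2$. Then $\E(S_\phi)=0$, so (\ref{eq.sign}) confines the slopes of any equivalent structure to these points. Exchanging the two structures gives the reverse inclusion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t.mean}}]
For each slope $b$, I construct a signed density for $(Y,\gamma)$ that satisfies the model restrictions and whose $Y$-marginal does not depend on $b$.

Let $\kappa(y,u)$ be the reproducing kernel of the polynomials of degree at most $T+1$ in $L^2(I)$. Thus $\int_Ip(y)\kappa(y,u)\,dy=p(u)$ for every such polynomial $p$ and every real $u$. Let $\chi(g,u)$ be the corresponding kernel for degree at most $T$ on $J$. It is a polynomial of degree at most $T$ in $u$. Choose bounded functions $e_0,e_1$ with $\int_Iy^je_k(y)\,dy=\mathbf 1(j=k)$ for $j,k\in\{0,1\}$. For $(y_0,\ldots,y_T,g)\in I^{T+1}\times J$, define
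\[
F_t=\frac1{|I|}\prod_{s=1}^t\kappa(y_s,y_{s-1}),\qquad G_t=F_t\,\chi(g,(1-b)y_t).
\]
The reproducing property gives $\int G_t\,dy_t=G_{t-1}$ and $\int y_tG_t\,dy_t=y_{t-1}G_{t-1}$. Set $R_0=0$ and
\[
R_t=R_{t-1}e_0(y_t)+\big[(g+by_{t-1})R_{t-1}+\{g-(1-b)y_{t-1}\}G_{t-1}\big]e_1(y_t).
\]
Then $k_t=G_t+R_t$ satisfies
\begin{equation}\label{eq.k}
\int k_t\,dy_t=k_{t-1},\qquad\int(y_t-g-by_{t-1})\,k_t\,dy_t=0 .
\end{equation}
Since $\int_Jg^j(g-u)\chi(g,u)\,dg=0$ for $j\le T-1$, induction on $t$ shows that $\int_Jg^jR_t\,dg=0$ for $0\le j\le T-t$. Hence $\int_Jk_T\,dg=F_T$, which integrates to one and does not depend on $b$.

Add the signed measure $\tau\,\nu(b)\,k_T(y,g;b)\,dy\,dg\,\pi(db)$ to the given structure. Because $k_T$ is bounded uniformly in $b\in[0,1]$, Assumption \ref{a.overlap} makes the sum nonnegative for small $|\tau|$. By (\ref{eq.k}), it satisfies (\ref{eq.model}). Its $Y$-marginal is unchanged because $\int\nu\,d\pi=0$, and its slope distribution is $(1+\tau\nu)\,d\pi$. This proves (i).

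The choice $\nu(b)=b-\E(\beta)$ shifts the mean by $\tau\var(\beta)$. Together with Theorem \ref{t.upper}(ii), this proves (ii).
\end{proof}

The proof of Theorem \ref{t.lower} uses an extrapolation formula.

\begin{lemma}\label{l.extra}
Let $\delta\le1/40$ and $\Lambda=\exp(3T\sqrt\delta+3)$. There are finitely many points $x_j\in[2\delta,1]$ and nonzero numbers $\lambda_j$ such that $\sum_j|\lambda_j|x_j\le\delta\Lambda$ and $p(0)=\sum_j\lambda_jp(x_j)$ for every polynomial $p$ of degree at most $T$.
\end{lemma}

\begin{proof}
Give these polynomials the norm $\|p\|=\max_{x\in[2\delta,1]}\delta|p(x)|/x$. The space is finite-dimensional, so the dual unit ball is the convex hull of the functionals $p\mapsto\pm\delta p(x)/x$. It therefore suffices to prove $|p(0)|\le\Lambda\|p\|$.

Let $n=\lceil\delta^{-1/2}\rceil$ and $F(x)=\{1-\Ch_n(1-2x)\}/(2n^2x)$. This polynomial has degree $n-1$, with $F(0)=1$ and $0\le F(x)\le\delta/x$ on $(0,1]$. Hence $|pF|\le\|p\|$ on $[2\delta,1]$, and $pF$ has degree at most $T+\delta^{-1/2}$. By the extremal property of Chebyshev polynomials and (\ref{eq.cheb}),
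\[
|p(0)|\le\Big(\frac{1+\sqrt{2\delta}}{1-\sqrt{2\delta}}\Big)^{T+\delta^{-1/2}}\|p\|\le\Lambda\|p\|.
\]
The last step uses $\log\{(1+u)/(1-u)\}\le2u/(1-u^2)$ and $\delta\le1/40$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t.lower}}]
Put $\eta=(T\delta)^{1/3}$. The bound on $T$ gives $\eta\Lambda\le e^3\delta^{1/60}(\log(1/\delta))^{1/3}$. Choose $\delta_0\le1/40$ so that
\begin{equation}\label{eq.small}
\eta\le\eta\Lambda\le10^{-5}\qquad\text{whenever }\delta\le\delta_0 .
\end{equation}

All paths below start at $y_0=1$. Say that a finite measure on paths \emph{has slope} $b$ if it is a countable sum of nonnegative measures, each satisfying (\ref{eq.model}) with slope $b$ and some constant intercept. Let $\mathcal U$ be the set of measures with slope $1-\delta$. Let $\mathcal L$ be the set of finite measures that are countable sums of measures with slopes in $[0,1-2\delta]$. Finally, put $\kappa=\eta/(16T)$, and let $\mathcal M(r)$ be the set of probability laws under which $Y$ is a martingale with
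\[
|Y_t|\le r,\qquad\E((\Delta Y_t)^2\mid Y^{t-1})\le\kappa r^2\qquad\text{for all }t.
\]
In Steps 1--3, fix $P\in\mathcal M(r)$ and let $\E_P$ denote expectation under $P$.

\medskip\noindent\emph{Step 1: Stopping a martingale produces mean reversion.}
Fix $b\in[0,1]$ and $\mu\in\mathbb R$. Let $h$ be a bounded function on $[-r,r]$ such that $h(y)(y-\mu)$ is affine in $y$. Put
\[
L_t=b^th(Y_t),\qquad\ell_t=L_{t-1}-\E_P(L_t\mid Y^{t-1}),
\]
and suppose that these variables are nonnegative. Define a measure $Q$ by
\[
\int G\,dQ=\E_P(L_TG(Y))+\sum_{t=1}^T\E_P(\ell_t\,G(Y^{t-1},\mu,\ldots,\mu)).
\]
Here $\ell_t$ is the density of paths that jump to $\mu$ at date $t$ and stay there, and $L_T$ is the density of paths that never stop. The total mass is $h(1)$.

A path stopped by date $t$ has $y_t=\mu$, and the densities of the other paths telescope. Hence, for bounded measurable $g$,
\begin{equation}\label{eq.stop}
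\int g(y^t)(y_t-\mu)\,dQ=b^t\,\E_P(g(Y^t)h(Y_t)(Y_t-\mu)).
\end{equation}
Since $h(Y_t)(Y_t-\mu)$ is a $P$-martingale, it follows that
\begin{equation}\label{eq.slope}
\int g(y^{t-1})(y_t-\mu)\,dQ=b\int g(y^{t-1})(y_{t-1}-\mu)\,dQ .
\end{equation}
Thus $Q$ has slope $b$, with intercept $(1-b)\mu$.

Let $P^b$ be the measure obtained with $\mu=0$ and $h=1$. It is a polynomial in $b$ of degree at most $T$, and $P^1=P$. With $b_j=1-x_j$, Lemma \ref{l.extra} gives
\begin{equation}\label{eq.extra}
P=\sum_j\lambda_jP^{b_j}.
\end{equation}

\medskip\noindent\emph{Step 2: Completing $P^b$ to a martingale with slope $b$.}
Let $a=r/\eta$ and $f(y)=y/(a-y)$. On $[-r,r]$ we have $|f|\le2\eta$ and $0\le f''\le4/a^2$. By Taylor's theorem,
\[
d_t:=\E_P(f(Y_t)\mid Y^{t-1})-f(Y_{t-1})\in[0,2\kappa\eta^2]=[0,\delta/8].
\]
For $b=1-x$ with $x\in[\delta,1]$, put $l=2\eta+\delta/(8x)\le1/4$. Apply Step 1 to the three pairs
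\[
(\mu,h)=(0,\,1-2l),\qquad(-a,\,l),\qquad(a,\,l+f).
\]
Each $h$ is nonnegative. The three functions $h(y)(y-\mu)$ are $(1-2l)y$, $l(y+a)$ and $l(y-a)-y$. They are affine and sum to zero. The stopping densities are
\begin{equation}\label{eq.dens}
\begin{aligned}
\ell_t^{0}&=b^{t-1}x(1-2l),\\
\ell_t^{-}&=b^{t-1}\{2\eta x+\delta/8\},\\
\ell_t^{+}&=b^{t-1}\{(2\eta+f(Y_{t-1}))x+\delta/8\}-b^td_t ,
\end{aligned}
\end{equation}
and all are nonnegative.

Let $A_b$ be the sum of the three measures. It has slope $b$, and its mass $1+f(1)$ does not depend on $b$. By (\ref{eq.slope}) and (\ref{eq.stop}),
\[
\int g(y^{t-1})\Delta y_t\,dA_b=-x\,b^{t-1}\,\E_P\Big(g(Y^{t-1})\sum_{(\mu,h)}h(Y_{t-1})(Y_{t-1}-\mu)\Big)=0 .
\]
So $Y$ is a martingale under $A_b$. The first of the three measures is $(1-2l)P^b$, and $1-2l\ge1/2$. Hence
\[
N_b=2A_b-P^b
\]
is a nonzero nonnegative measure with slope $b$.

\medskip\noindent\emph{Step 3: The martingale $A_b$ depends little on $b$.}
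Let $p=1/(192T)$. Define a probability law $M$ as follows. The path follows $P$ until it is stopped, which happens independently with probability $p$ at each date. If stopped at date $t$, it jumps to $\pm a$ with probabilities $\eta\pm Y_{t-1}/(2a)$, or to $0$ with probability $1-2\eta$, and stays there. The jump has mean zero. Thus $M$ is a martingale law, with conditional variances at most
\[
v=\kappa r^2+2p\eta a^2=(\eta^2+1/6)\kappa a^2\le\kappa a^2/3 .
\]

Compare the densities of $A_b-A_{1-\delta}$ with those of $M$. Under $A_b$, the unstopped paths have density $b^T(1+f(Y_T))$. We also have $|b^t-(1-\delta)^t|\le Tx$ and $(1-p)^t\ge1/2$ for $t\le T$, and $T\delta=\eta^3\le\eta$. Together with (\ref{eq.dens}), these give the following bounds.
\begin{center}
\begin{tabular}{lcc}
\hline
Paths & $A_b-A_{1-\delta}$, in absolute value & $M$\\
\hline
never stopped & $\le2Tx$ & $\ge1/2$\\
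stopped at $0$ at date $t$ & $\le x$ & $\ge p/4$\\
stopped at $a$, or at $-a$, at date $t$ & $\le4\eta x+Tx\delta/4\le5\eta x$ & $\ge p\eta/4$\\
\hline
\end{tabular}
\end{center}
Put $m_b=40x/p=7680\,Tx$. Then $|A_b-A_{1-\delta}|\le m_bM/2$ as measures. Consequently,
\[
M_b=M+(A_b-A_{1-\delta})/m_b
\]
is a probability law with $M/2\le M_b\le3M/2$. It is a martingale law by linearity, and its conditional variances are at most $3v$. So $M$ and $M_b$ belong to $\mathcal M(a)$, and
\begin{equation}\label{eq.swap}
P^b=2A_{1-\delta}-N_b+2m_b(M_b-M).
\end{equation}

\medskip\noindent\emph{Step 4: Iteration.}
Multiply (\ref{eq.extra}) by a sign $s\in\{-1,1\}$. A term with $s\lambda_j<0$ is the negative of an element of $\mathcal L$. In each term with $s\lambda_j>0$, substitute (\ref{eq.swap}). For either sign and every $P\in\mathcal M(r)$, this gives a finite expansion
\begin{equation}\label{eq.iter}
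sP=U-L+\sum_kc_kP_k,\qquad U\in\mathcal U,\quad L\in\mathcal L,\quad P_k\in\mathcal M(r/\eta).
\end{equation}
The measures $U$ and $L$ have mass at most $4\Lambda$ and are carried by paths bounded by $r/\eta$. By Lemma \ref{l.extra} and (\ref{eq.small}), the real coefficients $c_k$ satisfy
\[
\sum_k|c_k|\le4\sum_j|\lambda_j|m_{b_j}\le30720\,T\delta\Lambda=30720\,\eta^3\Lambda\le\eta^2/2 .
\]

Let $P_*$ be the law in Example \ref{ex.unit}. It has slope zero and belongs to $\mathcal M(r_0)$ for $r_0=\max(2,\kappa^{-1/2})$. Apply (\ref{eq.iter}) to $P_*$, then to each $\operatorname{sign}(c_k)P_k$, and so on. After $n$ rounds, the remainder has total variation at most $(\eta^2/2)^n$. The next round adds measures $U_n\in\mathcal U$ and $L_n\in\mathcal L$ of mass at most $4\Lambda(\eta^2/2)^n$, carried by paths bounded by $r_0\eta^{-n-1}$. The series $U_\infty=\sum_{n\ge0}U_n$ and $L_\infty=\sum_{n\ge0}L_n$ therefore converge and have finite second moments. In the limit,
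\[
U_\infty=P_*+L_\infty .
\]

Normalize both sides to have mass one, and label each summand by its intercept and slope. This gives two distributions of $(Y,B)$ that satisfy Assumptions \ref{a.model} and \ref{a.support} and have the same $Y$-marginal. The slope is $1-\delta$ on the left and at most $1-2\delta$ on the right. On every path, $y_1$ is $0$, $2$, or $\pm r_0\eta^{-n}$ for some $n\ge1$. Hence $y_1\ne y_0$, and Assumption \ref{a.move} holds.

The right side gives positive mass to slope zero through $P_*$, and to each $b_j$ through the first round. Some $b_j$ is nonzero, because Lemma \ref{l.extra} is exact for $p(x)=1-x$. So the second structure is heterogeneous.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p.est}}]
The coefficients of the two sample polynomials are averages of quadratic forms in $Y$, so they are jointly asymptotically normal. The root $\theta^*$ is simple and is the only root of $\Psi$ in some closed neighborhood of $[0,1-\delta]$. With probability tending to one, $\hat\theta$ is therefore the unique sample root in that neighborhood. The implicit function theorem and the delta method give (i).

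Under homogeneity, $\E(S_2(\theta))$ is $(\theta^*-\theta)^2$ times a polynomial, so its value and its derivative vanish at $\theta^*$. Hence
\[
\sqrt N\hat H=N^{-1/2}\sum_{i=1}^NS_{2i}(\theta^*)+o_p(1).
\]
Under heterogeneity, $\hat H$ converges in probability to $H>0$. In both cases, $\hat\sigma^2$ converges in probability to $\var(S_2(\theta^*))$. This proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p.trans}}]
Let $\iota_t$ be the path that equals one at date $t$ and zero elsewhere. Since $S_\phi$ is a quadratic form in first differences, the orthogonality conditions give
\[
\E(S_\phi(Y+e))=\E(S_\phi(Y))+\sum_{t=0}^TS_\phi(\iota_t)\E(e_t^2).
\]
Apply Lemma \ref{l.rep} with $\gamma=\beta=0$ and $Y=\pm\iota_t$, each sign having probability one half. This shows that $S_\phi(\iota_t)=\phi(0)w_t(0)$ for $t\le K+1$, and that $S_\phi(\iota_t)=0$ for larger $t$. So the last sum vanishes when $\phi(0)=0$. The proof of Theorem \ref{t.upper} now applies with the positive weights $\omega\beta$.
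\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t.cov}}]
All expectations are conditional on $(B,Z)$. The letter $C$ denotes constants that depend only on $(K,\delta)$, and $h$ is taken small enough relative to them. Put $\sigma_s^2=\E(\veps_s^2)$ and $\Sigma=\sum_{s=1}^{2Kn-1}\sigma_s^2$.

Fix an offset. Let $\Pi$ be its projection matrix and let $M=I_n-\Pi$. Every entry of $\Pi$ is at most $h$ in absolute value. For $0\le k<2K$, let $y^k=(Y_{t_j+k})_{j\le n}$. Iterating (\ref{eq.cov}) gives
\[
My^k=\beta^kMy^0+M\xi^k,\qquad\xi_j^k=\sum_{s=1}^k\beta^{k-s}\veps_{t_j+s}.
\]
For diagonal matrices $D_k=\operatorname{diag}(\lambda_{k1},\ldots,\lambda_{kn})$ to be chosen, define
\[
v=\sum_{k=0}^K\phi_ky^k,\qquad e=\sum_{k=0}^K\phi_k\xi^k,\qquad u=My^0+\sum_{k=K}^{2K-1}MD_kMy^k .
\]
Since $Mu=u$, we have $v'u=\phi(\beta)\,{y^0}'u+e'u$. The statistic $S_\phi$ is the sum of $v'u$ over the offsets.

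\medskip\noindent\emph{Step 1: Choice of $D_k$.}
The variable $e_l$ is a combination of $\veps_{t_l+1},\ldots,\veps_{t_l+K}$. Thus $\E(e_lY_t)=0$ for $t\le t_l$, and $\E(e_lY_t)=c_l\beta^{t-t_l-K}$ for $t\ge t_l+K$, where $|c_l|\le C\sum_{s=t_l+1}^{t_l+K}\sigma_s^2$. No date strictly between $t_l$ and $t_l+K$ enters $u$. Hence
\[
\E(e'u)=\sum_{l=1}^nc_l\,p_l(\beta),
\]
where the polynomial $p_l(b)$ is the $l$th entry of $u$ evaluated at the path $Y_t=b^{t-t_l-K}\mathbf 1(t\ge t_l+K)$.

Consider this path for complex $|b|\le1-\delta/2$. Each $y^k$ has $\ell^1$ norm at most $2/\delta$, and $y_l^0=0$. The entries of $MD_kM-D_k$ are at most $3h\|\lambda\|_\infty$ in absolute value. Therefore
\[
p_l(b)=\sum_{k=K}^{2K-1}\lambda_{kl}b^{k-K}+r_l(b)+\tilde r_l(b;\lambda),
\]
where $r_l$ does not depend on $\lambda$ and $\tilde r_l$ is linear in $\lambda$. On the disc, $|r_l|\le Ch$ and $|\tilde r_l|\le Ch\|\lambda\|_\infty$.

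Inside the circle $|z|=1-\delta/2$, the quotient of a polynomial $r$ on division by $\phi$ is
\[
\frac1{2\pi\mathrm i}\oint\frac{r(z)}{\phi(z)(z-b)}\,dz,
\]
and $|\phi|\ge(\delta/2)^K$ on this circle. On $|b|\le1-3\delta/4$, the quotient and the remainder are thus bounded by $C\max_{|z|=1-\delta/2}|r(z)|$. By Cauchy's estimates, so are the coefficients of the remainder.

The requirement that $\phi$ divide every $p_l$ is therefore a square linear system $\lambda+A\lambda+a=0$, with $\|a\|_\infty\le Ch$ and $\|A\|_{\infty\to\infty}\le Ch$. For small $h$, it has a unique solution. This solution depends only on $(Z,\phi)$, is continuous in $\phi$, and satisfies $\|\lambda\|_\infty\le Ch$. With this choice, $p_l=\phi\,\bar p_l$ and $|\bar p_l(\beta)|\le Ch$. Moreover, $\bar p_n=0$ because $\deg p_n<K$. Hence $\E(e'u)=\phi(\beta)\rho$ with $|\rho|\le Ch\Sigma$.

\medskip\noindent\emph{Step 2: Size of the weight.}
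We have
\[
\E({y^0}'u)=\E\|My^0\|^2+\sum_{k=K}^{2K-1}\Big\{\beta^k\E((My^0)'D_kMy^0)+\E({y^0}'MD_kM\xi^k)\Big\}.
\]
The first term in braces is at most $Ch\,\E\|My^0\|^2$ in absolute value. The second is at most $Ch\Sigma$, because the entries of $MD_kM$ are bounded by $Ch$ and $\E(Y_{t_j}\veps_s)=\beta^{t_j-s}\sigma_s^2\mathbf 1(s\le t_j)$. Summing over offsets gives $\E(S_\phi)=\omega\,\phi(\beta)$ with
\[
|\omega-\E(W)|\le Ch\{\E(W)+\Sigma\}.
\]

It remains to bound $\Sigma$. Let $\zeta_s=(\beta^{t_j-s}\mathbf 1(t_j\ge s))_{j\le n}$. The shocks are orthogonal to one another and to functions of $Y_0$, so $\E\|My^0\|^2\ge\sum_{s\ge1}\sigma_s^2\|M\zeta_s\|^2$. Each $s\in\{1,\ldots,2Kn-1\}$ is one of the dates $t_j$ for exactly one offset. For that offset,
\[
\|M\zeta_s\|^2=\|\zeta_s\|^2-\zeta_s'\Pi\zeta_s\ge1-h/\delta^2\ge1/2 .
\]
Hence $\Sigma\le2\E(W)$, which gives the stated bound.
\end{proof}

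\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, S. C., and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68, 5--27.

Alvarez, J., and M. Arellano (2022). Robust likelihood estimation of dynamic panel data models. \emph{Journal of Econometrics} 226, 21--61.

Anderson, T. W., and C. Hsiao (1981). Estimation of dynamic models with error components. \emph{Journal of the American Statistical Association} 76, 598--606.

Arellano, M., and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \emph{Review of Economic Studies} 58, 277--297.

Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

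Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

de Chaisemartin, C., and X. D'Haultf\oe uille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review} 110, 2964--2996.

Guvenen, F. (2009). An empirical investigation of labor income processes. \emph{Review of Economic Dynamics} 12, 58--79.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. \emph{Review of Economic Studies}, doi:10.1093/restud/rdag036.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. \emph{Annals of Statistics} 17, 722--740.

Marx, P., E. Tamer, and X. Tang (2024). Heterogeneous intertemporal treatment effects via dynamic panel data models. Working paper.

Mavroeidis, S., Y. Sasaki, and I. Welch (2015). Estimation of heterogeneous autoregressive parameters with short panel data. \emph{Journal of Econometrics} 188, 219--235.

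Pesaran, M. H., and T. Yamagata (2008). Testing slope homogeneity in large panels. \emph{Journal of Econometrics} 142, 50--93.

Pesaran, M. H., and L. Yang (2024). Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.

Qian, E. (2026). Testing for omitted heterogeneity. arXiv:2612.31512.

Rivlin, T. J. (1990). \emph{Chebyshev Polynomials}, 2nd ed. Wiley.

Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive model. \emph{Scandinavian Journal of Statistics} 5, 163--168.

Tang, X., and P. Yu (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

Wu, Y., and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.
\par}

\end{document}
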